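# On Defendability by Arbitrary Coalitions: Public Protocols and the Complexity of the General Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of agents defends an objective of a protocol if, whenever these agents favor the objective, Nash equilibria exist and all of them achieve it. Jamroga, Melissen and Schnoor proposed graph criteria for the case where every agent is a defender. We show that these criteria need correction, and we replace them with a more general theorem. For finite multi-round protocols with public moves and runs as outcomes, we characterize the nontrivial objectives that any given coalition defends under pure Nash equilibrium. The characterization can be checked in linear time.

We then classify the problem for arbitrary finite game frames, given as tables, with at least two agents and at least one defender. With two agents and one defender it is equivalent to monotone duality. For all other numbers of agents and defenders it is coNP-complete. The proof also shows that recognizing Nash-solvable three-agent frames is coNP-complete.

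## 1 Introduction

The designer of a protocol seldom knows the utilities of its participants, but may know that some of them want it to succeed. Jamroga, Melissen and Schnoor [1, 2] formalized this situation as *defendability*. Their main result [1, Theorem 4.4] is a criterion for defendability by the grand coalition under Nash equilibrium, in frames where distinct strategy profiles have distinct outcomes. Protocols with several rounds generally lack this property, so they also state a version for non-injective frames [1, Theorem 6.3]. Neither criterion covers smaller coalitions.

We make three contributions. First, Section 3 gives counterexamples to both criteria. It also shows that the deviation graph used in the second one does not determine defendability.

Second, Section 4 proves an exact linear-time characterization for **every set of defenders** and **every finite protocol with public moves**, with runs as outcomes. Agents may move simultaneously, over any number of rounds. The injective frames of [1] are the one-round case.

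Third, Section 5 determines the complexity for arbitrary frames given as tables. With two agents and one defender, the problem is equivalent to monotone duality and hence quasi-polynomial. For all other fixed numbers $n\ge2$ of agents and $d\ge1$ of defenders, it is coNP-complete. For two defenders, hardness already arises in two-round protocols with one hidden move. We also prove that Nash-solvability of three-agent frames is coNP-complete, even if the third agent affects only one entry of the table. Section 6 applies the characterization to contract signing.

Throughout, frames are finite and strategies are pure. We make no claims about mixed equilibria.

### 1.1 Related Work

Defendability was introduced in [2] for injective frames. According to [1], that paper also discusses the complexity of the corresponding decision problems. The non-injective setting was added in [1], and our comparisons refer to the statements there.

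The closest line of work in game theory concerns *Nash-solvable* frames, which have a pure equilibrium for all utilities. Gurvich [3] proved that a two-agent frame is Nash-solvable iff it is *tight*: for every set of outcomes, either the first agent can force it or the second can force its complement. Tightness is an instance of monotone duality, which Fredman and Khachiyan [5] decide in quasi-polynomial time. Our Theorem 5.1 adapts Gurvich's lexicographic argument, in the form given by Gurvich and Naumova [4].

For three agents, tightness is neither necessary nor sufficient for Nash-solvability; see [6]. Boros, Čepek and Gurvich [7] prove NP-completeness for a different property of frames, called assignability. To our knowledge, the complexity of Nash-solvability for three or more agents has not been determined before.

Frames of perfect-information games were characterized by Gurvich; see Abdou [8]. Bordais, Bouyer and Le Roux [9] derive determinacy of two-player concurrent games from a condition on each state. Our criterion is also checked state by state, but it concerns any number of agents with unknown utilities. It uses the standard description of equilibrium runs by punishments, in the style of Abreu [10].

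## 2 Protocols and Games

**Definition 2.1 (Frames).** A *game frame* $\Gamma=(N,\Sigma,\Omega,o)$ consists of a set $N$ of agents, a set $\Sigma=\prod_{i\in N}\Sigma_i$ of strategy profiles, a set $\Omega$ of outcomes, and a surjection $o:\Sigma\to\Omega$. All these sets are finite and nonempty. The frame is *injective* if $o$ is. A *utility profile* $u$ consists of functions $u_i:\Omega\to\mathbb R$.

We write $s[t/i]$ for the profile $s$ with its $i$-th strategy replaced by $t$. The *$i$-line* through $s$ is
$$\ell_i(s)=\{s[t/i]:t\in\Sigma_i\}.$$
Lines of different agents count as different objects. A profile $s$ is a *Nash equilibrium* if, for every $i$, it maximizes $u_i\circ o$ on $\ell_i(s)$.

An *objective* is a set $\gamma\subseteq\Omega$. It is *nontrivial* if $\emptyset\ne\gamma\ne\Omega$. Outcomes in $\gamma$, and profiles that produce them, are *good*. The others are *bad*.

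**Definition 2.2 (Public protocols).** A *public protocol* $P$ is a finite acyclic transition system with an initial state $q_0$. At a nonterminal state $q$, each agent $i$ has a finite nonempty set $A_i(q)$ of actions. A *move* is a tuple $a\in\prod_i A_i(q)$, and it leads to a state denoted $qa$. A *run from $q$* is a sequence of moves leading from $q$ to a terminal state. A strategy chooses an action as a function of all earlier moves.

We write $\Gamma_q$ for the resulting frame, whose outcomes are the runs from $q$. The frame of $P$ is $\Gamma_{q_0}$. Lines of moves are defined like lines of profiles. An *equilibrium run* is the outcome of a Nash equilibrium.

The objective is specified by labeling terminal states as good or bad. Any set of runs can be specified this way after unfolding $P$ into a tree. We write $\|P\|$ for the number of states and transitions.

Injective frames are the public protocols with one round. Perfect-information protocols are those in which at most one agent has a choice at each state.

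## 3 Defendability and Strategic Knots

Fix a set $D\subseteq N$ of *defenders*. A utility profile is *supporting* if each defender strictly prefers every good outcome to every bad one. For nontrivial objectives, the definition in [1] amounts to the following.

**Definition 3.1.** $D$ *defends* a nontrivial objective $\gamma$, written $\Gamma\models_{\rm NE}[D]\gamma$, iff both of these conditions hold:

- **(S)** No supporting profile has a bad equilibrium.
- **(E)** Every supporting profile has a good equilibrium.

Theorem 4.4 of [1] asserts that, in an injective frame, $N$ defends $\gamma$ iff every profile shares a line with a good one and some good profile lies on no *strategic knot*. A knot is a sequence of unilateral deviations inside $\gamma$ that returns to an earlier profile.

Theorem 6.3 of [1] uses the *deviation graph*, which joins two outcomes if they occur on a common line. It asserts that $N$ defends $\gamma$ iff every bad outcome has a good neighbor and the subgraph induced by $\gamma$ has an acyclic component.

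**Example 3.2.** Take an injective $3\times3$ frame and let $\gamma$ be its first row. If the row agent is a defender, this row is strictly dominant, so (S) and (E) hold. However, the three good profiles form a knot, and they form a triangle in the deviation graph. Hence neither criterion is necessary.

**Example 3.3.** Let $\gamma=\{a,b\}$ in the frames
$$\begin{pmatrix}a&b\\ \bot&\bot\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a&b\\ b&a\\ \bot&\bot\end{pmatrix}.$$
They have the same deviation graph, and both satisfy the second criterion. The grand coalition defends $\gamma$ in the first frame. In the second it does not, since opposite preferences between $a$ and $b$ leave no equilibrium. Hence the second criterion is not sufficient, and no condition on the deviation graph and $\gamma$ alone can characterize defendability.

## 4 Characterizing Defendability in Public Protocols

### 4.1 Defendability under Nash Equilibrium

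Fix a public protocol, an objective, and a set $D$ of defenders. We first record what each agent can obtain from each state.

**Definition 4.1 (Ranks).** For a terminal state $q$, let
$$r_i(q)=\begin{cases}0&\text{if $q$ is good},\\ -1&\text{if $q$ is bad and }i\in D,\\ 1&\text{if $q$ is bad and }i\notin D.\end{cases}$$
For a nonterminal state $q$, let
$$r_i(q)=\min_{\ell}\ \max_{b\in\ell}\ r_i(qb),$$
where $\ell$ ranges over the $i$-lines of moves at $q$.

A defender has rank $0$ where she can answer every plan of the others with a good run, and rank $-1$ elsewhere. A non-defender has rank $1$ where he can answer every plan with a bad run, and rank $0$ elsewhere.

**Definition 4.2.** Let $q$ be a nonterminal state.

- A move $a$ at $q$ is *guarded* if $r_i(qb)=0$ for some $i\in D$ and some $b\in\ell_i(a)$.
- The *incidence graph* $I_q$ is a bipartite graph on moves and lines. It joins a move $a$ to the line $\ell_i(a)$ iff $r_i(qa)=0$. Its vertices are all moves at $q$ and all lines that receive an edge.

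*Live* states and *sound* moves are defined by backward induction.

- A terminal state is live iff it is good.
- A move $a$ at $q$ is sound iff $qa$ is live and $r_i(qa)\ge r_i(qb)$ for all $i\in N$ and $b\in\ell_i(a)$.
- A nonterminal state $q$ is live iff some connected component of $I_q$ is a tree all of whose moves are sound. An isolated move counts as a tree.

Our main result is the following.

**Theorem 4.3.** *Let $P$ be a public protocol, $\gamma$ a nontrivial objective, and $D\subseteq N$. Then $\Gamma_{q_0}\models_{\rm NE}[D]\gamma$ iff*

1. *every bad run contains a guarded move, and*
2. *$q_0$ is live.*

*These conditions can be checked in time $O(|N|\cdot\|P\|)$.*

We show that condition 1 is equivalent to (S) and condition 2 to (E).

Let $u$ be a utility profile on the runs from $q$. For a move $a$ at $q$, put $u_i^a(z)=u_i(az)$, where $z$ is a run from $qa$. The *minmax value* of $i$ after $a$ is
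$$m_i(a)=\min_{s_{-i}}\max_{s_i}u_i^a(o(s)),$$
computed in $\Gamma_{qa}$. Every equilibrium gives each agent at least her minmax value. The next lemma is standard.

**Lemma 4.4.** *A run $az$ is an equilibrium run of $(\Gamma_q,u)$ iff $z$ is an equilibrium run of $(\Gamma_{qa},u^a)$ and*
$$u_i(az)\ge m_i(b)\qquad\text{for all }i\in N,\ b\in\ell_i(a).$$
*The minmax value of $i$ in $(\Gamma_q,u)$ is $\min_\ell\max_{b\in\ell}m_i(b)$, where $\ell$ ranges over the $i$-lines.*

*Proof.* An equilibrium with run $az$ induces an equilibrium after $a$. Agent $i$ can bring about any $b\in\ell_i(a)$ and then obtain at least $m_i(b)$, which gives the inequalities.

Conversely, let the agents play $a$ and then an equilibrium with run $z$. After a move $b\in\ell_i(a)\setminus\{a\}$, let the others hold $i$ down to $m_i(b)$. These instructions are consistent because $b$ determines $i$. No deviation is then profitable.

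For the last statement, a plan of the agents other than $i$ consists of an $i$-line and independently chosen continuations after its moves. ∎

The *test profile* $\tau$ assigns to each run the ranks of its final state. It is supporting. By Lemma 4.4 and induction, $r_i(q)$ is the minmax value of $i$ in $(\Gamma_q,\tau)$.

Call $u$ *normal* if $u_i=\tau_i$ on bad runs and $-1<u_i<1$ on good runs, for every $i$. Normal profiles are supporting.

Minima and maxima commute with nondecreasing functions, and a minmax value is the utility of some run. This gives the following fact.

> **(R)** If $\tau_i$ is a nondecreasing function of $u_i$, then for every move $b$ at $q$ there is a run $w$ beginning with $b$ such that $m_i(b)=u_i(w)$ and $r_i(qb)=\tau_i(w)$.

Fact (R) applies to every defender when $u$ is supporting, and to every agent when $u$ is normal.

**Lemma 4.5.** *Condition (S) holds iff every bad run contains a guarded move.*

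*Proof.* Suppose that a bad equilibrium run of a supporting profile contains a guarded move $a$ at $q$, witnessed by $i$ and $b$. By repeated use of Lemma 4.4, its suffix $az$ is an equilibrium run for the induced supporting profile $u$ on $\Gamma_q$. By (R), $m_i(b)$ is the utility of a good run. Thus $m_i(b)>u_i(az)$, contrary to Lemma 4.4.

Conversely, take a bad run with no guarded move, and use the profile $\tau$. Each non-defender receives the largest possible utility, $1$. Each defender receives $-1$, and at every step all moves on her line have minmax value $-1$. Applying Lemma 4.4 backwards along the run shows that it is an equilibrium run. ∎

A *selection* in $I_q$ assigns to each line one of its neighbors. A move *survives* if every line adjacent to it selects it. The next lemma is a variant of the familiar fact that a connected graph has an orientation without sinks iff it contains a cycle.

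**Lemma 4.6.** *A nonterminal state $q$ is live iff every selection in $I_q$ has a surviving sound move.*

*Proof.* Suppose that a component is a tree with $p$ moves, all sound, and $l$ lines. It has $p+l-1$ edges, of which a selection uses $l$. Only $p-1$ edges are unused, so some move is incident to no unused edge. That move survives.

Now suppose that $q$ is not live. In each component, choose a rooted spanning tree as follows.

- If the component has an unsound move, take that move as the root.
- Otherwise the component has a cycle. Choose an edge $\{a_0,\ell_0\}$ on the cycle, a spanning tree that omits this edge, and the move $a_0$ as the root.

Let every line select its parent. A move other than the root is not selected by its own parent line, so it does not survive. The root is either unsound or not selected by $\ell_0$. ∎

**Lemma 4.7.** *If $q$ is live, every supporting profile on $\Gamma_q$ has a good equilibrium run. If $q$ is not live, some normal profile on $\Gamma_q$ has none.*

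*Proof.* We use induction on the length of the longest run from $q$. Both statements are immediate for terminal states.

*Suppose that $q$ is live,* and let $u$ be supporting. Let each $i$-line of $I_q$ select a neighbor that maximizes $m_i$. By Lemma 4.6, some sound move $a$ survives.

Since $qa$ is live, the induction hypothesis gives a good equilibrium run $z$ of $(\Gamma_{qa},u^a)$. In particular, $u_i(az)\ge m_i(a)$ for all $i$. The induction hypothesis also gives a good equilibrium run of $(\Gamma_{qa},\tau)$. That run has utility $0$ for everyone, so $r_i(qa)\le0$ for all $i$.

Let $b\in\ell_i(a)$. Soundness gives $r_i(qb)\le r_i(qa)\le0$, which leaves two cases.

- If $r_i(qb)=0$, then both $a$ and $b$ are adjacent to $\ell_i(a)$. This line selected $a$, so $m_i(b)\le m_i(a)\le u_i(az)$.
- If $r_i(qb)=-1$, then $i\in D$. By (R), $m_i(b)$ is the utility of a bad run, so $m_i(b)<u_i(az)$.

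By Lemma 4.4, $az$ is a good equilibrium run.

*Suppose that $q$ is not live.* Fix a selection with no surviving sound move. For each move $a$, choose a normal profile $v^a$ on $\Gamma_{qa}$. If $qa$ is not live, choose it by induction to have no good equilibrium run. Define
$$u_i(az)=\begin{cases}\tau_i(az)&\text{if $az$ is bad},\\[2pt] \tfrac12\,(v_i^a(z)+1)&\text{if $az$ is good and $\ell_i(a)$ is a vertex that selects $a$},\\[2pt] \tfrac12\,(v_i^a(z)-1)&\text{otherwise.}\end{cases}$$
The values in the second case lie in $(0,1)$, and those in the third lie in $(-1,0)$. Hence $u$ is normal. Moreover, $u_i^a$ and $v_i^a$ order the runs from $qa$ in the same way, so $u^a$ and $v^a$ have the same equilibria.

Assume that $az$ is a good equilibrium run of $u$. By Lemma 4.4, $z$ is a good equilibrium run of $v^a$, so $qa$ is live. Fix an agent $i$. Every $b\in\ell_i(a)$ satisfies $m_i(b)\le u_i(az)<1$, so $r_i(qb)\le0$ by (R). Again there are two cases.

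- If $\ell_i(a)$ is not a vertex of $I_q$, then $r_i(qb)=-1$ for all $b\in\ell_i(a)$.
- Otherwise let $b$ be the move that this line selects. Then $r_i(qb)=0$. By (R), $m_i(b)$ is the utility of a good run beginning with $b$, so $m_i(b)>0$. Therefore $u_i(az)>0$, which forces $a=b$.

In both cases $a$ maximizes the rank of $i$ on $\ell_i(a)$. It is also selected by this line whenever the line is a vertex. As $i$ was arbitrary, $a$ is sound and survives, a contradiction. ∎

*Proof of Theorem 4.3.* Lemmas 4.5 and 4.7 give the equivalence. For the time bound, process the states in reverse topological order. The $i$-lines partition the moves at a state. Thus ranks, guarded moves, sound moves and the components of $I_q$ can be computed in time $O(|N|)$ per move. Condition 1 says that no bad terminal state is reachable from $q_0$ by unguarded moves, which is checked by a graph search. ∎

### 4.2 Injective Frames

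For an injective frame we identify outcomes with profiles. Let $Cl_D(\gamma)$ be the union of the defenders' lines that meet $\gamma$. Let $I(\gamma)$ be the bipartite graph that joins each good profile to the lines through it.

**Corollary 4.8.** *Let $\Gamma$ be injective, with at least two strategies per agent, and let $\gamma$ be nontrivial. Then $D$ defends $\gamma$ iff $Cl_D(\gamma)=\Sigma$ and one of the following holds:*

- *(a) $D=N$, and $I(\gamma)$ has an acyclic component.*
- *(b) $N\setminus D=\{j\}$, and some $j$-line lies in $\gamma$ while every unilateral deviation from it by a defender leaves $\gamma$.*

*In particular, no such objective is defended when two or more agents are non-defenders.*

*Proof.* View $\Gamma$ as a one-round protocol. Condition 1 of Theorem 4.3 becomes $Cl_D(\gamma)=\Sigma$. The graph $I_{q_0}$ consists of $I(\gamma)$ and the bad profiles, which are isolated and unsound. A good profile is sound iff all non-defenders' lines through it lie in $\gamma$. This settles the case $D=N$.

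Let $j\notin D$, and let $T$ be a tree component whose profiles are sound. The profiles of $T$ form a union of $j$-lines. Suppose that a deviation by some $i\ne j$ leads from $s\in T$ to a good profile $s'\ne s$. Then $s'\in T$. For any $t\ne s_j$, the profiles
$$s,\quad s',\quad s'[t/j],\quad s[t/j]$$
lie on a cycle in $T$, which is impossible.

Thus every deviation from $T$ by an agent other than $j$ leaves $\gamma$. By soundness all these agents are defenders, so (b) holds. Conversely, a line as in (b) generates a tree component whose profiles are sound. ∎

Part (a) is the corrected form of [1, Theorem 4.4]. The good profiles on one line form a clique in the deviation graph, but only a star in $I(\gamma)$. This reflects the fact that one agent cannot improve forever along a single line.

### 4.3 Optimal Nash Equilibria

Following [1], an equilibrium is *optimal* if no other equilibrium is strictly better for every agent. Defendability under OptNE requires that, for every supporting profile, optimal equilibria exist and are all good.

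**Proposition 4.9.** *Let $\gamma$ be a nontrivial objective in any frame. If $D\ne N$, defendability under OptNE and under NE coincide. If $D=N$, defendability under OptNE is equivalent to (E). In particular, in a public protocol $N$ defends $\gamma$ under OptNE iff $q_0$ is live.*

*Proof.* A finite game with an equilibrium has an optimal one. So defendability under NE implies defendability under OptNE, which in turn implies (E).

If $D=N$ and (E) holds, a good equilibrium is strictly better for everyone than any bad one. Hence all optimal equilibria are good.

If $j\notin D$ and (S) fails, take a supporting profile with a bad equilibrium and make $u_j$ constant. The equilibrium persists and is now optimal.

The last statement follows from Lemma 4.7. ∎

## 5 Defendability in Arbitrary Non-Injective Games

In this section, frames are given by their outcome tables. In two-agent frames, Alice chooses a row and Bob chooses a column.

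### 5.1 One Defender and One Other Agent

Two families $\mathcal R,\mathcal C$ of subsets of a finite set $U$ are *dual* if, for every $S\subseteq U$, exactly one of the following holds:

- $S$ contains a member of $\mathcal R$;
- $U\setminus S$ contains a member of $\mathcal C$.

*Monotone duality* is the problem of deciding this property. Inputs of size $m$ can be decided in time $m^{o(\log m)}$ [5].

**Theorem 5.1.** *Let $\gamma$ be a nontrivial objective in a two-agent frame. Let $\mathcal R$ consist of the outcome sets of the rows that contain only good outcomes. Let $\mathcal C$ consist of the sets of good outcomes of the columns. Then Alice alone defends $\gamma$ iff $\mathcal R\ne\emptyset$ and $\mathcal R,\mathcal C$ are dual over $\gamma$. Deciding this is polynomially equivalent to monotone duality.*

*Proof.* Every member of $\mathcal R$ meets every member of $\mathcal C$, so the two alternatives never hold together.

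Suppose that Alice defends $\gamma$, and let $S\subseteq\gamma$. Give Alice utility $2$ on $S$, $1$ on $\gamma\setminus S$, and $0$ elsewhere. Give Bob $0$ on $S$ and $1$ elsewhere. This profile is supporting, so it has a good equilibrium. If its outcome is in $S$, then its whole row lies in $S$. Otherwise its column avoids $S$. This proves duality, and the case $S=\gamma$ gives $\mathcal R\ne\emptyset$.

Conversely, suppose that the two conditions hold. Alice has a row with only good outcomes, so (S) holds. For (E) we use Gurvich's argument [3, 4].

Given a supporting profile, list $\gamma$ as $\omega_1,\dots,\omega_k$ in nonincreasing order of Alice's utility, and give $\omega_j$ weight $2^j$. Choose a row whose outcome set $R\in\mathcal R$ has least total weight. Let $\omega_j$ be a best outcome in $R$ for Bob. The set
$$S=(R\setminus\{\omega_j\})\cup\{\omega_1,\dots,\omega_{j-1}\}$$
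is lighter than $R$, so it contains no member of $\mathcal R$. By duality, some column avoids $S$. This column crosses the chosen row at $\omega_j$ and contains nothing that Alice prefers to $\omega_j$. The crossing is a good equilibrium.

It remains to reduce monotone duality to defendability. Instances with an empty family are decided directly. Otherwise, delete non-minimal members from both families, and reject if some $R\in\mathcal R$ and $C\in\mathcal C$ are disjoint. Form a table with rows $\mathcal R$, columns $\mathcal C$, and any element of $R\cap C$ as the entry at $(R,C)$.

If the families are dual and $\omega\in R$, then $R\setminus\{\omega\}$ contains no member of $\mathcal R$. Hence $R\cap C=\{\omega\}$ for some $C$. So row $R$ has outcome set exactly $R$, and symmetrically for columns. Reject if the table lacks this property. Otherwise declare all its outcomes good and append a row filled with a new bad outcome. By the characterization, Alice defends the objective iff the families are dual. ∎

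### 5.2 Two Defenders

**Theorem 5.2.** *Defendability by the grand coalition is coNP-hard for two agents. This holds even for the reduced normal forms of two-round protocols with perfect recall and runs as outcomes, in which each outcome arises from at most two profiles.*

*Proof.* Let $\varphi$ be a CNF formula with nonempty clauses, in which each variable $x$ occurs in exactly three distinct clauses: negatively in $C_x^0$, and positively in $C_x^1$ and $C_x^2$.

Satisfiability remains NP-hard for such formulas, by the standard construction in [11]. Starting from any CNF, list each clause twice and give each occurrence its own variable. Join the copies of each original variable by a cycle of implications. Finally, negate the variables that have two negative occurrences.

The protocol is as follows.

1. Alice secretly chooses a clause $C$, while Bob chooses a variable $x$.
2. If $C\notin\{C_x^1,C_x^2\}$, the run ends. It is good iff $C=C_x^0$.
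3. Otherwise Bob learns only that the run continues, and he chooses $k\in\{1,2\}$. The run is good iff $C=C_x^k$.

Identifying equivalent plans of Bob gives a table $M$ whose rows are the clauses and whose columns are the pairs $(x,k)$. Each run appears in at most two entries, and the objective is nontrivial.

Good runs correspond bijectively to occurrences of literals in $\varphi$. The good outcomes of row $C$ are the occurrences in $C$. Column $(x,k)$ has exactly two good outcomes, namely the complementary occurrences of $x$ in $C_x^0$ and $C_x^k$. Every pair of complementary occurrences forms such a column. Since every column has a good outcome, (S) holds.

*Claim A. If $\varphi$ is satisfiable, some supporting profile with values in $\{0,1,2\}$, equal to $0$ exactly on bad outcomes, has no equilibrium.*

Fix a satisfying assignment. Give Alice and Bob utilities $(1,2)$ on true occurrences, $(2,1)$ on false occurrences, and $(0,0)$ on bad runs. From a true occurrence, Alice can move to the complementary false occurrence in the column. From a false occurrence, Bob can move to a true occurrence in the row. From a bad entry, Alice can move to a good one. All these deviations are profitable.

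*Claim B. Let $u$ be any utility profile such that Bob's best outcomes in every row are good, and Alice's best outcomes in every column are good. If $(M,u)$ has no equilibrium, then $\varphi$ is satisfiable.*

In each clause, choose an occurrence that is best for Bob in that row. Suppose that two chosen occurrences are complementary. They are then the two good entries of some column, so one of them is best for Alice in that column. That entry is an equilibrium, a contradiction. Hence the chosen literals are consistent, and they satisfy $\varphi$.

Every supporting profile meets the hypothesis of Claim B. The two claims therefore show that the objective is defended iff $\varphi$ is unsatisfiable. ∎

The table $M$ can be read as a protocol with a hidden move, or as a one-round public protocol in which some pairs of runs share an outcome. So, unless $\mathrm P=\mathrm{NP}$, neither public moves nor runs as outcomes can be dropped from the algorithmic part of Theorem 4.3.

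### 5.3 Three or More Agents

In Nash-solvability, nobody is required to dislike any particular outcome. We use a third agent to make the absence of equilibria enforce the preferences needed in Claim B.

**Theorem 5.3.** *For every fixed $n\ge3$, deciding whether an $n$-agent frame is Nash-solvable is coNP-complete. For $n=3$, this holds even if the third agent has two strategies and affects the outcome at only one pair of strategies of the other two.*

*Proof.* Pure equilibria depend only on how each agent orders the outcomes. A profile without an equilibrium can therefore be taken to have values in $\{1,\dots,|\Omega|\}$, and it can be verified in polynomial time. This gives membership in coNP.

For hardness, take the table $M$ from Theorem 5.2 and merge its bad outcomes into a single outcome $\bot$. Add a row $*$ and a column $*$, both filled with $\bot$. A third agent, Charlie, chooses $0$ or $1$. His choice matters only at $(*,*)$, where $0$ gives $\bot$ and $1$ gives a new outcome $c$.

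Suppose that $\varphi$ is satisfiable, and use the utilities of Claim A. Let Alice and Bob assign $-1$ to $c$, and let Charlie prefer $c$ to $\bot$. Every profile then admits a profitable deviation:

- Inside $M$, one exists by Claim A.
- At $(C,*)$, Bob moves to a good outcome in row $C$.
- At $(*,(x,k))$, Alice moves to a good outcome in that column.
- At $(*,*,0)$, Charlie switches to $1$.
- At $(*,*,1)$, Alice changes her row and obtains $\bot$.

Conversely, let $u$ be any utility profile with no equilibrium. At $(C,*,0)$, neither Alice nor Charlie can change the outcome. So Bob strictly prefers some good outcome of row $C$ to $\bot$. Likewise, the profile $(*,(x,k),0)$ shows that Alice strictly prefers some good outcome of column $(x,k)$ to $\bot$. Thus the utilities induced on $M$ meet the hypothesis of Claim B.

Any equilibrium of $M$ would give both Alice and Bob more than $\bot$. Charlie cannot affect its outcome, so it would remain an equilibrium of the enlarged frame. Hence $M$ has no equilibrium, and $\varphi$ is satisfiable by Claim B.

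The frame is therefore Nash-solvable iff $\varphi$ is unsatisfiable. For $n>3$, add agents whose choices have no effect. ∎

If the third agent has no effect at all, Nash-solvability is decidable in quasi-polynomial time [3, 5]. Control of a single entry already makes the problem coNP-complete.

We can now complete the classification.

**Theorem 5.4.** *Fix $n\ge2$ and $1\le d\le n$. Consider the problem of deciding whether a given set of $d$ agents defends a given nontrivial objective in an $n$-agent frame, presented as a table. Under both NE and OptNE, this problem is*

- *polynomially equivalent to monotone duality if $(n,d)=(2,1)$;*
- *coNP-complete otherwise.*

*Proof.* A utility profile violating (S) or (E) can be taken to have values in $\{1,\dots,|\Omega|\}$. Together with Proposition 4.9, this gives membership in coNP for both solution concepts. Under NE, the cases with $n=2$ are Theorems 5.1 and 5.2.

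For $n\ge3$, take any $n$-agent frame and declare all its outcomes good. Give agent $1$ a new strategy that always produces a new bad outcome. Let $D$ be any set of $d$ agents that contains agent $1$.

Under a supporting profile the new strategy is strictly dominated. So (S) holds, and the equilibria are exactly those of the original frame. Every utility profile on the original outcomes extends to a supporting one. Hence $D$ defends the objective iff the original frame is Nash-solvable, and Theorem 5.3 applies.

Condition (S) holds in both coNP-hardness constructions, and $D\ne N$ when $(n,d)=(2,1)$. Proposition 4.9 therefore transfers all cases to OptNE. ∎

The remaining case $d=0$ is immediate: under constant utilities, every bad profile is an optimal equilibrium.

## 6 Example: Contract Signing with a Simultaneous Exchange

Consider a public variant of the contract-signing scenario in [1]. First Alice, and then Bob, either commits or stops. Stopping ends the protocol fairly. If both commit, they reach a state $e$ where they simultaneously sign ($s$) or withhold ($w$).

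Equal actions at $e$ end the protocol fairly. If only Alice signs, she may obtain a replacement contract from a reliable third party, which is fair, or give up, which is unfair. The same applies to Bob. The objective is fairness, and runs are the outcomes.

The pairs of ranks $(r_A,r_B)$ after the moves at $e$ are as follows, with Alice's action listed first.

| Defenders | $(s,s)$ | $(s,w)$ | $(w,s)$ | $(w,w)$ |
|---|---|---|---|---|
| Alice and Bob | $(0,0)$ | $(0,-1)$ | $(-1,0)$ | $(0,0)$ |
| Alice | $(0,0)$ | $(0,0)$ | $(-1,1)$ | $(0,0)$ |

In both cases, both agents have rank $0$ at $e$ and at the two commitment states.

*Both agents defend fairness together.* Giving up is always guarded, so condition 1 of Theorem 4.3 holds. The move $(s,s)$ is sound, and it is the only move in its component of $I_e$. Hence $e$ is live. At each commitment state, working backwards, the incidence graph is a tree with two sound moves. So the initial state is live.

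*Alice alone does not.* Condition 1 still holds, because her commitment is guarded by the option to stop. But $(w,s)$ and $(w,w)$ are unsound, and both $(s,s)$ and $(s,w)$ lie in the component of $(w,w)$. So $e$ is not live. At each commitment state the incidence graph is connected and the commitment is unsound, so the initial state is not live either. The same argument applies to Bob alone.

Thus $\{\text{Alice},\text{Bob}\}$ is the only defending coalition. If the commitments are also made simultaneously, the incidence graph at the initial state becomes a cycle. Then even the grand coalition fails, because some supporting profile has no pure equilibrium.

## 7 Conclusions

For finite public protocols with runs as outcomes, defendability by any coalition under pure Nash equilibrium reduces to a reachability condition and a recursive condition on incidence graphs. This corrects the criteria of [1] and extends them to all coalitions and to any number of rounds. For general frames with at least two agents and one defender, the problem is coNP-complete, except that the case of two agents and one defender is equivalent to monotone duality.

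We leave open the corresponding characterization in mixed strategies. We also leave open the complexity for a single defender in protocols with hidden moves, three or more agents, and runs as outcomes.
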